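# Isolated gradient blow-up in concave, linear-state programs with three or more variables

Claude

*Autonomous unpublished manuscript*

This note concerns the linear-state program of Martimort and Stole (2014) when the independent variable ranges over the cube $\Omega=[0,1]^d$. Call it $(P_d)$:

$$\text{Maximize } \Lambda(x)\equiv\int_\Omega\big(S(\nabla x(t))-x(t)f(t)\big)\,dt$$
$$\text{subject to } x\in W^{1,1}(\Omega,\mathbb R),\quad x\ge 0 \text{ a.e.}$$

A function meeting both constraints is **admissible**. Throughout, $S:\mathbb R^d\to\mathbb R$ is strictly concave, bounded above and independent of $t$, and $f$ is a positive, bounded probability density.

For $d=1$, Martimort and Stole show that a solution is continuously differentiable whenever

$$y(\alpha)\equiv\arg\max_v\ S(v)+\alpha\cdot v$$

is single-valued and continuous. They need neither continuity of $f$ nor a bound on the curvature of $S$. We show that for $d\ge3$ the gradient of the solution can tend to infinity at a single interior point. This happens even with a smooth $y$ and a nearly uniform density that is arbitrarily close to being Lipschitz.

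A **modulus** is an increasing, continuous, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $t^*$ be the center of $\Omega$ and $e_1$ the first coordinate vector. Our example perturbs the data $S(v)=-\frac12|v-e_1|^2$ and $f\equiv1$, whose solution is $t_1^2/2$.

**Theorem 1.** *Let $d\ge3$ and $0<\varepsilon<1/4$, and let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\downarrow0$. There exist $S\in C^\infty(\mathbb R^d)$ and a probability density $f$ such that:*

1. *$D^2S(v)$ is negative definite and $|\nabla S(v)+v-e_1|\le\varepsilon$ for every $v$.*
2. *$|f-1|\le\varepsilon$, and $|f(t)-f(t')|\le C\omega(|t-t'|)$ on $\Omega$ for some constant $C$.*
3. *$(P_d)$ has a unique solution $\bar x$. It is continuous, is $C^\infty$ away from $t^*$, and equals $t_1^2/2$ for $|t-t^*|\ge\varepsilon$. However,*
$$\frac{\partial\bar x}{\partial t_d}(t)\to+\infty\quad\text{as }t\to t^*.$$

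The condition on $\omega$ excludes only the Lipschitz moduli, and these must be excluded.

**Theorem 2.** *Let $d\ge2$, let $f$ be Lipschitz and bounded away from zero, and let $\bar x$ solve $(P_d)$. If $\bar x$ is locally Lipschitz in a punctured neighborhood of an interior point, then it is Lipschitz in a full neighborhood of that point.*

**Remarks:**

- In Theorem 1, $y$ is a smooth diffeomorphism of $\mathbb R^d$. The analogues of the multiplier conditions of Martimort and Stole (2014, 2022) also hold. We have $\nabla\bar x=y(\sigma)$ and $\operatorname{div}\sigma=f$, and the outward flux of $\sigma$ is a probability measure carried by $\{\bar x=0\}$. When $d=1$, $\sigma$ is a difference of two distribution functions, so $|\sigma|\le1$ for every $S$. It is this bound that fails.

- With $\omega(s)=s\log(1+1/s)$, the density is Hölder continuous of every order below one. The closeness of $S$ to the quadratic cannot be strengthened from first to second derivatives. The Euler equation would then be uniformly elliptic, and $\bar x$ would be $C^1$ near $t^*$.

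- The closest earlier work is Bousquet and Brasco (2016), which extends Stampacchia (1963). They prove that minimizers of $\int(W(\nabla x)+fx)$ are Lipschitz on a bounded convex domain when $f$ is bounded and the boundary values satisfy the bounded slope condition. They require the convex integrand $W$ to have, outside a ball, a modulus of uniform convexity $\Phi$ with $s\Phi(s)\to\infty$. Our $\bar x$, restricted to the ball $|t-t^*|<1/3$, solves such a problem with $W=-S$. Its boundary values are polynomial, so they satisfy the bounded slope condition. Hence for $d\ge3$ their hypothesis cannot be replaced by smoothness, $D^2W>0$ and quadratic growth.

- Singular scalar minimizers of autonomous convex integrals have been constructed by, among others, Giaquinta (1987), De Filippis (2026) and Mooney (2020). Mooney's example, in $\mathbb R^4$, is Lipschitz but not $C^1$. These problems have no linear term, so comparison with translates prevents a gradient blow-up confined to one interior point. Strong (2026) gives non-Lipschitz minimizers for integrands asymptotic to the Dirichlet energy, with vector-valued unknowns. We know of no earlier scalar example with the properties in Theorem 1.

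- We keep $S$ independent of $t$ because merely continuous dependence on $t$ already permits unbounded gradients for linear equations. We make no claim about the analogue of Theorem 1 for $d=2$. As in the one-dimensional program, admissible functions are not required to be convex.

**Proof of Theorem 1:**

**Overview.** We construct a convex $W$ and a function $u$ for which $\operatorname{div}\nabla W(\nabla u)$ is close to one. The last partial derivative of $W$ resembles a staircase. On a flat part, the last derivative of $u$ can be raised by one unit at a small cost in the divergence. To reach the next flat part, the flux $\nabla W(\nabla u)$ must also rise by one unit. We achieve this by concentrating the extra flux in a thin sheet.

An integrand independent of position can locate the sheet because the background function $z_1z_2$ has $z_2$-derivative equal to $z_1$. This is a scalar version of the familiar device of making a problem autonomous by adjoining the independent variable to the unknown. Convexity then forces a large second derivative of $W$ in one direction. That derivative has almost no effect on the equation, because $\partial_{z_2}^2(z_1z_2)=0$. We repeat both operations on shrinking balls and then rescale.

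**Notation.** Let $m=d-1\ge2$. Write points as $(z,\tau)\in\mathbb R^m\times\mathbb R$ and gradients as $(p,q)$. Set

$$z'=(z_2,z_3,\dots,z_m),\qquad p'=(p_1,p_3,\dots,p_m),\qquad u_*(z)=z_1z_2+\tfrac12\sum_{j=3}^m z_j^2.$$

Thus $p=\nabla u_*(z)$ means $p_2=z_1$ and $p'=z'$. Fix a positive definite quadratic form $Q$ on $\mathbb R^m$, with Hessian $(Q_{ij})$. Define

$$\mathcal A(W,u)=\operatorname{div}\big(\nabla W(\nabla u)\big),\qquad \|e\|_\omega=\sup|e|+\sup_{t\ne t'}\frac{|e(t)-e(t')|}{\omega(|t-t'|)}.$$

All cutoffs are smooth and take values in $[0,1]$.

Call a family of smooth functions $e_r$ on $\mathbb R^d$ **negligible** if $e_r=O(r)$ and $\nabla e_r=O(1)$, uniformly as $r\downarrow0$. Such a family satisfies $\|e_r\|_\omega\to0$. Indeed, at distance $s$ the quotient above is at most $C\min(r,s)/\omega(s)$. By monotonicity and concavity of $\omega$, this is at most $Cr/\omega(r)$.

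A pair $(W,u)$ of smooth functions on $\mathbb R^d$ is **at level $n$** if:

(a) For some $\rho\in(0,1/8]$, the function $W(p,q)-Q(p)$ is an affine function of $q$ alone on $D=\{|p|<\rho,\ q>n-\rho\}$.

(b) $\partial_\tau u\le n+1/8$ everywhere, $\partial_\tau u(0)=n$, and $u-u_*$ depends only on $\tau$ near the origin.

**The inductive step.** The following lemma moves a pair up one level.

**Lemma 1.** *Let $(W,u)$ be at level $n$, let $\eta>0$, and let $B$ be a sufficiently small open ball centered at the origin. There is a pair $(W+V,u^+)$ at level $n+1$ such that:*

*(i) $u^+-u$ has compact support in $B$, $|u^+-u|\le\eta$, and $\nabla u^+(B)\subset D$.*

*(ii) $V=0$ for $q\le n+1/4$, and $V+\frac\eta2|p|^2$ is convex.*

*(iii) $|\nabla_pV|\le\eta$ and $-\eta\le\partial_qV\le1+\eta$ everywhere, and $\partial_qV\ge1-\eta$ for $q\ge n+9/8$.*

*(iv) $\|\mathcal A(W+V,u^+)-\mathcal A(W,u)\|_\omega\le\eta$.*

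**Proof of Lemma 1:** Take $B$ so small that $u=u_*(z)+v(\tau)$ on $B$ and $\nabla u(\overline B)\subset D$. Fix $R>0$ with $\{|z|\le2R,\ |\tau|\le2R\}\subset B$. We choose a small $\ell$, then a large $M$, and finally a small $r$.

*Step 1: raising the derivative.* Choose:

- a cutoff $\chi(z)$ supported in $\{|z|<2R\}$ and equal to one exactly on $\{|z|\le R\}$;
- a cutoff $b$ supported in $(-2,2)$ and equal to one exactly on $[-1,1]$;
- a smooth probability density $b_1$ supported in $(R,2R)$.

For $\ell<R/2$, define a compactly supported function $U$ by

$$U'(\tau)=\big(n+1-v'(\tau)\big)\,b(\tau/\ell)-a_\ell b_1(\tau),$$

where $a_\ell>0$ makes the integral of the right side zero. Then $a_\ell$ and $U$ are $O(\ell)$, and $-O(\ell)\le U'\le O(1)$.

Put $\bar u=u+\chi U$. For small $\ell$ we have $\nabla\bar u(\overline B)\subset D$. By (a),

$$\mathcal A(W,\bar u)-\mathcal A(W,u)=U(\tau)\sum_{i,j}Q_{ij}\partial_{ij}\chi,$$

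which is negligible as $\ell\downarrow0$. Also $|\nabla_z\bar u|=|z|+O(\ell)$ on $B$. Fix $\ell$ so small that this difference has norm at most $\eta/2$, that $|U|\le\eta/2$, and that

$$|\nabla_z\bar u|>3R/4\quad\text{on }B\cap\{|z|\ge R\}.\tag{1}$$

By construction, $\bar u-u_*$ depends only on $\tau$ in $B\cap\{|z|\le R\}$. Moreover,

$$\partial_\tau\bar u\le n+1,\ \text{ with equality exactly on } I=\{|z|\le R,\ |\tau|\le\ell\}.\tag{2}$$

*Step 2: the profile of the sheet.* The variable $Z$ will stand for $z_1/r$. Choose smooth functions as follows:

- $\beta(Z)$ is even and convex, equals $Z^2$ on $[-2,2]$, and is affine on $[3,\infty)$;
- $\kappa(z')\in[0,4]$ vanishes near zero and equals $4$ for $|z'|\ge R/8$;
- $\nu(z')$ is a cutoff equal to one for $|z'|\le R/4$ and to zero for $|z'|\ge R/3$;
- $\theta$ is a probability density with compact support in $(1,2)$, and $\Theta(s)=\int_s^\infty\theta$.

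Set $k(Z,z')=\nu(z')\beta(Z)+\kappa(z')$ and $\psi(\tau)=4\tau^2/\ell^2$. Observe that

$$k<4\quad\Longrightarrow\quad |Z|<2,\quad |z'|<R/8,\quad k_{ZZ}=2.\tag{3}$$

The extra flux will be $\lambda=\Theta(k+\psi)$. It equals one near the origin and has compact support in $\{|Z|<2,\ |z'|<R/8,\ |\tau|<\ell\}$. Its divergence is balanced by

$$\Phi(Z,z',\tau)=-\frac1{Q_{11}}\int_0^Z(Z-\xi)\,\partial_\tau\lambda(\xi,z',\tau)\,d\xi,$$

which satisfies

$$Q_{11}\Phi_{ZZ}+\partial_\tau\lambda=0.\tag{4}$$

The function $\Phi$ vanishes near the origin. It also vanishes unless $|z'|<R/8$ and $|\tau|<\ell$. It is affine in $Z$ on each of $\{Z\ge2\}$ and $\{Z\le-2\}$.

We have $\partial_\tau^2\lambda=8\ell^{-2}\big(\Theta'(k+\psi)+2\psi\,\Theta''(k+\psi)\big)$. We may therefore write

$$\Phi_\tau=\Gamma(Z,z',\psi(\tau)),$$

where $\Gamma(Z,z',T)$ is smooth for all real $T$. Multiply $\Gamma$ by a cutoff in $T$ that equals one for $T\ge0$ and zero for $T\le-1$. Then $\Gamma$ vanishes if $Z=0$ or $T\notin(-1,2)$. By (3), $|\Gamma|\le C_1(1+|Z|)$ for some constant $C_1$.

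Define

$$h(Z,z',s)=M(k-s)+\Gamma(Z,z',s-k).$$

For $s\in[1,2]$, the second term vanishes unless $k<3$, and its derivatives are bounded independently of $M$. Using (3), fix $M>13C_1$ so large that

$$h_{ZZ}\ge0\ \text{ if }s\in[1,2],\qquad h_s\le-1\ \text{ if }s\in[1,2]\text{ or }|Z|\le3.\tag{5}$$

Now put

$$L(Z,z',Y)=\int\big(Y-h(Z,z',s)\big)_+\,\theta(s)\,ds.$$

This function is smooth. Indeed, by (5), taking $h$ as the integration variable expresses it as the convolution of $Y_+$ with a smooth, compactly supported density that depends smoothly on $(Z,z')$.

The definitions give $\Phi_\tau-M\psi=h(Z,z',k+\psi)$. Since $h$ decreases strictly in $s$ when $|Z|\le3$, it follows that

$$L_Y(Z,z',\Phi_\tau-M\psi)=\int_{k+\psi}^\infty\theta=\lambda\qquad\text{for }|Z|\le3.\tag{6}$$

*Step 3: the new pair.* Let $c_1(z_1)$ be a cutoff equal to one near zero and supported in $\{|z_1|<R/2\}$. Let $c_2(z,\tau)$ be a cutoff supported in $B$ and equal to one on an open neighborhood $N$ of $I$. Define $u^+=\bar u+\varphi$, where

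$$\varphi=r^2\Big[c_1(z_1)\,\Phi(z_1/r,z',\tau)-Mc_2(z,\tau)\int_0^\tau\psi\Big].$$

From now on, constants are independent of $r$. A derivative of $\varphi$ containing $j$ differentiations in $z_1$ is $O(r)$ if $j\le1$, and $O(r^{2-j})$ if $j\ge2$. In particular, $\varphi$ and $\nabla\varphi$ are $O(r)$. Since $\Phi$ vanishes near the origin, (i) holds for small $r$, as does (b) at level $n+1$.

Let $c_3$ be a compactly supported cutoff equal to one on $[-1,1]$. For $s\in[1,2]$, set

$$H_s(p)=r^2h(p_2/r,p',s)-\big(1-c_3(p_2)\big)\,r^2M\nu(p')\beta(p_2/r),$$

and let $\bar H=\int H_s\,\theta(s)\,ds$. The subtracted term removes the growth in $p_2$, and it vanishes on $D$.

Let $\Sigma=\{|p_2|\le3r,\ |p'|\le R/3\}$. The function $H_s$ and each of its derivatives are uniformly $O(r)$, with one exception. On $\Sigma$, a derivative containing $j\ge2$ differentiations in $p_2$ is $O(r^{2-j})$. On that set, however, $\partial_{p_2}^2H_s\ge0$ by (5). Hence

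$$D^2H_s\ge-Cr\,\mathrm{Id}\quad\text{on }\mathbb R^m.\tag{7}$$

Take a cutoff $\zeta(q)$ equal to zero for $q\le n+1/3$ and to one for $q\ge n+2/3$. Take a smooth convex $g(q)$ that vanishes for $q\le n+1/4$, is affine for $q\ge n+3/4$, and has $g''\ge1$ on $[n+1/3,n+2/3]$. Define $V=G+E$, where

$$G=\zeta(q)\bar H(p)+C_2\,r\,g(q),\qquad E=\int\big(q-n-1-H_s(p)\big)_+\theta(s)\,ds.$$

The function $E$ is smooth for the same reason as $L$. Assume that $r$ is small enough that $|H_s|<1/8$.

For $q>n+2/3$,

$$V=\int\max\{q-n-1,\ H_s(p)\}\,\theta(s)\,ds+C_2\,r\,g(q).\tag{8}$$

By (7), this becomes convex on adding $Cr|p|^2$. For $q<n+3/4$ we have $V=G$. The entries of $D^2(\zeta\bar H)$ involving $q$ are $O(r)$, and they vanish unless $q\in[n+1/3,n+2/3]$. So for a large fixed $C_2$, the function $V+Cr|p|^2$ is convex in this region too. This proves (ii) for small $r$.

We have $\nabla G=O(r)$, $\nabla_pE=O(r)$ and $0\le\partial_qE\le1$, with $\partial_qE=1$ for $q\ge n+9/8$. This proves (iii).

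Finally, $H_s(0)=-Mr^2s<0$. By (8), $V$ is affine in $q$ and independent of $p$ on some set $\{|p|<\rho^+,\ q>n+1-\rho^+\}$. This is (a) at level $n+1$. Only (iv) remains.

*Step 4: confinement of the extra flux.* Let

$$K_r=\{|z_1|\le3r,\ |z'|\le R/4,\ |\tau|\le\ell\}\subset I.$$

By (5), $E$ vanishes on the open set $\{q-n-1<H_2(p)\}$. We claim that, for small $r$, the gradient $(p,q)=\nabla u^+$ lies in this set at every point outside $K_r$.

Outside $N$, (2) and (b) show that $\partial_\tau\bar u$ stays a fixed distance below $n+1$. The claim follows there because $\nabla\varphi$ and $H_2$ are $O(r)$.

At a point of $N$, put $Z=z_1/r$ and $J=k(p_2/r,p')+\psi(\tau)$. By (2),

$$q-n-1\le r^2(c_1\Phi_\tau-M\psi).$$

By (3), the $\Gamma$-term of $h(\cdot,\cdot,2)$ is at most $3C_1$ in absolute value. Therefore

$$r^{-2}\big(H_2(p)-(q-n-1)\big)\ge M(J-2)-3C_1-|c_1\Phi_\tau|.\tag{9}$$

On $I$ we have

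$$p'=z'+O(r),\qquad p_2/r=Z+O\big(r(1+|Z|)\big).\tag{10}$$

If $c_1\Phi_\tau\ne0$, the point lies in $I$ and $|z'|<R/8$. Then (10) gives $\nu(p')=1$ and

$$|Z|\le1+2|p_2/r|\le3+2\beta(p_2/r)\le3+2J.$$

So in every case the right side of (9) is at least $M(J-2)-C_1(7+2J)$. This is positive when $J\ge3$, because $M>13C_1$.

If $J<3$, then $|\tau|<\ell$, and (3) gives $|p_2|<2r$ and $|p'|<R/8$. By (1) the point lies in $I$, and by (10) it lies in $K_r$. The claim is proved.

*Step 5: the equation.* Outside $B$ nothing has changed, because $\partial_\tau u\le n+1/8$ there. Inside $B$, we estimate the contributions of $W$, $E$ and $G$ in turn. We evaluate $\lambda$ at $(z_1/r,z',\tau)$.

First, (a), (4) and the derivative bounds on $\varphi$ give

$$\mathcal A(W,u^+)-\mathcal A(W,\bar u)=\sum_{i,j}Q_{ij}\partial_{ij}\varphi=-\partial_\tau\lambda+\text{negligible}.\tag{11}$$

Second, both $\mathcal A(E,u^+)$ and $\lambda$ vanish outside $K_r$. On $K_r$ we have

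$$E=r^2L\big(p_2/r,\ p',\ (q-n-1)/r^2\big).$$

In the variables $(Z,z',\tau)$, the set $K_r$ is a fixed compact set. At $\nabla u^+$, the arguments of $L$ equal $(Z,z',\Phi_\tau-M\psi)+O(r)$ in $C^2$ with respect to these variables. The components of $\nabla E$ are

$$E_q=L_Y,\qquad E_{p_2}=rL_Z,\qquad E_{p'}=r^2L_{z'}.$$

In the divergence, the operator $\partial_{z_1}=r^{-1}\partial_Z$ acts only on $E_{p_1}$, which carries the factor $r^2$. By (6), the divergence is therefore $\partial_\tau\lambda+O(r)$ in $C^1$ with respect to $(Z,z',\tau)$. Returning to $z_1$ costs at most one factor $r^{-1}$ in the gradient, so

$$\mathcal A(E,u^+)=\partial_\tau\lambda+\text{negligible}.\tag{12}$$

Third, write

$$\mathcal A(G,u^+)=\sum_{i,j=1}^dG_{ij}(\nabla u^+)\,\partial_{ij}u^+.$$

On $B$ we have $D^2u^+=O(1)$ and $D^3u^+=O(1/r)$. If $(i,j)\ne(2,2)$, or if $p\notin\Sigma$, then $G_{ij}=O(r)$ and $\nabla G_{ij}=O(1)$. The corresponding term is then $O(r)$, with gradient $O(1)$.

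In the remaining case, $G_{22}=O(1)$ and $\nabla G_{22}=O(1/r)$. But $p\in\Sigma$ forces $|z|<R$ by (1), and there $\partial_{22}\bar u$ vanishes identically. So $\partial_{22}u^+=\partial_{22}\varphi$, which is $O(r)$ together with its gradient. This term is again $O(r)$, with gradient $O(1)$. Hence $\mathcal A(G,u^+)$ is negligible.

The terms $\partial_\tau\lambda$ in (11) and (12) cancel. Together with Step 1, this gives (iv) for small $r$. $\square$

**The initial pair.** Write $t=(\bar t,\tau)\in\mathbb R^m\times\mathbb R$. Because $m\ge2$, there is a symmetric $m\times m$ matrix $X$ of trace one with one negative and $m-1$ positive eigenvalues. Choose linear coordinates $z=A\bar t$ in which $\frac12\bar t\cdot X\bar t=u_*(z)$. Take $Q(p)=\frac12|A^{\mathsf T}p|^2$, so that $\sum Q_{ij}\partial_{z_i}\partial_{z_j}=\Delta_{\bar t}$.

The polynomial $P(\bar t)=\frac12\bar t\cdot X\bar t-\frac12t_1^2$ is harmonic. Set

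$$u_0=\tfrac12t_1^2+\gamma(\tau)\,a(|\bar t|)\,P(\bar t),$$

where $\gamma$ and $a$ are cutoffs equal to one near zero, and the perturbation is supported in $\{|t|<1\}$. We take for $a$ the usual logarithmic cutoff, a slowly varying function of $\log s$. Both its support and $\sup(|sa'(s)|+|s^2a''(s)|)$ can then be made as small as we like. We can therefore arrange that

$$|\Delta_{\bar t}u_0-1|\le\varepsilon/3,\qquad|\partial_\tau u_0|\le1/8.$$

Let $g_0$ be smooth and convex, vanishing on $[-1,\infty)$, with $|g_0'(q)-q|\le2$ for $q\le0$. Put $W_0=Q(p)+g_0(q)$. The pair $(W_0,u_0)$ is at level zero. The function $\mathcal A(W_0,u_0)=\Delta_{\bar t}u_0$ is smooth and equals one for $|t|\ge1$.

**Passage to the limit.** Choose $\eta_n>0$ whose sum is less than both $\varepsilon/3$ and the least eigenvalue of $(Q_{ij})$. Apply Lemma 1 repeatedly to obtain $(W_{n+1},u_{n+1})$ from $(W_n,u_n)$. Use the tolerance $\eta_n$ and nested balls $B_n\subset\{|t|<1\}$ of radius at most $2^{-n}$.

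By (ii), the sequence $W_n$ is eventually constant on each bounded set. Its limit $W_\infty$ is smooth, and $W_\infty-c|p|^2$ is convex for some $c>0$.

For $q\ge0$, at least $q-9/8$ indices $n\ge0$ satisfy $n+9/8\le q$, and at most $q+3/4$ satisfy $n+1/4<q$. By (ii), (iii) and the choice of $g_0$,

$$|\nabla_pW_\infty-\nabla Q(p)|\le1,\qquad|\partial_qW_\infty-q|\le2\quad\text{on }\mathbb R^d.\tag{13}$$

The same count shows that the maps $\nabla W_n$ have linear growth, uniformly in $n$.

By (i), $u_n$ converges uniformly to a continuous function $u$, which equals $u_n$ outside $B_n$. Thus $u$ is smooth away from the origin, and

$$|\nabla_zu|<1,\qquad n-\tfrac18<\partial_\tau u\le n+\tfrac98\quad\text{on }B_n\setminus B_{n+1}.\tag{14}$$

In particular, $\partial_\tau u\to+\infty$ at the origin.

On $B_n$ we have $|\nabla u_n|\le n+2$. Outside $B_n$ we have $\nabla W_n(\nabla u_n)=\nabla W_\infty(\nabla u)$. By (14) and the decay of the radii, both the gradients and the fluxes converge in $L^2_{\rm loc}$. So $u\in W^{1,2}_{\rm loc}$, and in distributions

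$$\mathcal A(W_\infty,u)=\lim_n\mathcal A(W_n,u_n).$$

By (iv), this function has finite $\|\cdot\|_\omega$ norm and lies within $2\varepsilon/3$ of one.

It remains to obtain positive curvature in $q$. For $j\in\mathbb Z$, choose a smooth convex $\phi_j$ with $\phi_j(0)=\phi_j'(0)=0$. Let $\phi_j''$ be supported in $(j-1,j+1)$ and positive on $[j-\frac12,j+\frac12]$.

By (14), $\phi_j'(\partial_\tau u)$ is constant near the origin. It vanishes for $|t|\ge1$, so it is smooth and compactly supported. Choose $\varepsilon_j>0$ with

$$\sum_j\varepsilon_j\Big(\sup|\phi_j'|+\big\|\partial_\tau[\phi_j'(\partial_\tau u)]\big\|_\omega\Big)\le\varepsilon/3,$$

and put $W=W_\infty+\sum_j\varepsilon_j\phi_j(q)$. The sum of the second derivatives is locally finite, so $W$ is smooth. Its Hessian is positive definite everywhere.

Return to the coordinates $t$, and write $f_0=\mathcal A(W,u)$. By concavity of $\omega$, a linear change of variables alters $\|\cdot\|_\omega$ by at most a constant factor. We have obtained

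$$|\nabla W(\xi)-\xi|\le C\ \text{ for all }\xi,\qquad|f_0-1|\le\varepsilon,\qquad\|f_0\|_\omega<\infty.$$

For $|t|\ge1$, we also have $u=t_1^2/2$ and $\nabla W(\nabla u)=t_1e_1$.

**Optimality.** For $0<\delta<\varepsilon$, define

$$S(v)=\frac{v_1}2-\delta^2W\Big(\frac{v-e_1/2}{\delta}\Big),\qquad f(t)=f_0\Big(\frac{t-t^*}\delta\Big),$$

$$\bar x(t)=\delta^2u\Big(\frac{t-t^*}\delta\Big)+\frac{t_1}2-\frac18.$$

For small $\delta$, conclusions 1 and 2 of the theorem hold. The function $\bar x-t_1^2/2$ is $O(\delta^2)$ and is supported in $\{|t-t^*|\le\delta\}$. So $\bar x$ is admissible for small $\delta$. Its regularity and its gradient blow-up are those of $u$.

Let $\sigma=-\nabla S(\nabla\bar x)\in L^2(\Omega)$. Then $\operatorname{div}\sigma=f$, and $\sigma=(t_1-1)e_1$ near $\partial\Omega$. The outward flux of $\sigma$ is therefore surface measure $\mu$ on the face $\{t_1=0\}$, where $\bar x=0$. In particular, $\int_\Omega f=1$.

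Let $x$ be admissible with $\Lambda(x)>-\infty$. By conclusion 1, $-S$ grows quadratically, so $x\in W^{1,2}$. Concavity and integration by parts give

$$\Lambda(x)-\Lambda(\bar x)\le-\int_\Omega\big(\sigma\cdot\nabla(x-\bar x)+f\,(x-\bar x)\big)\,dt=-\int x\,d\mu\le0.$$

Equality requires $\nabla x=\nabla\bar x$ a.e. and $\int x\,d\mu=0$, and hence $x=\bar x$. Thus $\bar x$ is the unique solution. $\square$

**Proof of Theorem 2:**

We combine the classical comparison with translates with a small dilation. The use of dilations for this purpose goes back to Clarke (2005).

Place the point at the origin. Let $K>0$ be a Lipschitz constant for $f$, and put $c=2K/\inf f$. Take a ball $B$ centered at the origin, of radius at most $1/(2c)$, whose closure lies in the interior of $\Omega$ and of the given neighborhood. For a unit vector $e$ and small $s>0$, define on $B$

$$w(t)=\frac{\bar x\big((1-cs)t+se\big)}{1-cs},\qquad f_s(t)=(1-cs)\,f\big((1-cs)t+se\big).$$

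Then

$$f_s\le f-cs\inf f+\tfrac32Ks\le f.$$

A change of variables shows that $w$ is optimal for the weight $f_s$, against perturbations that are compactly supported in $B$ and keep it non-negative.

Since $\bar x$ is Lipschitz near $\partial B$, we have $\bar x\le w+Cs$ there, with $C>0$ independent of $e$ and $s$. So $\varphi=(\bar x-w-Cs)_+$ has compact support in $B$. Both $\bar x-\varphi$ and $w+\varphi$ are non-negative. Optimality gives

$$\int_B\big(S(\nabla\bar x)-S(\nabla\bar x-\nabla\varphi)\big)\ge\int_Bf\varphi,$$

$$\int_B\big(S(\nabla w)-S(\nabla w+\nabla\varphi)\big)\ge-\int_Bf_s\varphi.$$

The left sides sum to zero, because the two gradients are exchanged on $\{\varphi>0\}$. The right sides have a non-negative sum. Both inequalities are therefore equalities, and $\bar x-\varphi$ also solves $(P_d)$. Strict concavity gives $\nabla\varphi=0$, so $\varphi=0$.

Thus $(w-\bar x)/s\ge-C$ on $B$. Letting $s\downarrow0$ in distributions yields

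$$(e-ct)\cdot\nabla\bar x+c\bar x\ge-C\quad\text{a.e. in }B.$$

Apply this to a countable dense set of unit vectors $e$, and use $c|t|\le1/2$. We obtain $|\nabla\bar x|\le2(c\bar x+C)$ a.e. Hence $\log(c\bar x+C)$ is Lipschitz on $B$, and so is $\bar x$. $\square$
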